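# The Leading Constant of Skyline Queries with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many comparisons are needed to find the $k$ skyline items among $n$ items in $d$ dimensions, when each comparison is wrong with probability $p$ and the result may be wrong with probability $\delta$. Groz and Milo gave the bound $O(ndk\log(dk/\delta))$, which was later lowered to $O(nd\log(dk/\delta))$. For $k\le n/\ln^3(dn)$ and small $\delta$, we show that the optimal expected cost is the sum of a verification term $nd\ln(k/\delta)/D$, whose constant is exact, and a search term of order $nd\ln(2+k/d)$. Here $D=(1-2p)\ln\frac{1-p}{p}$. This determines the leading constant in high dimension and at high confidence. The result is uniform down to $p=0$, where it shows that noiseless skylines cost $\Theta(nd\log(2+k/d))$ comparisons. In the plane we also determine the constant of the search term.

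## 1. INTRODUCTION

A user who ranks items by several criteria can disregard any item that another one matches or beats on all of them. The remaining items form the *skyline*. When the criteria are subjective, the skyline may have to be computed by asking people to compare two items on one criterion. Every question is paid for and some answers are wrong, so the number of questions matters, including its constant factor.

Groz and Milo [9] formalized this problem in the *noisy comparison model*. Their main theorem computes a skyline of unknown size $k$ with $O(ndk\log(dk/\delta))$ or $O(ndk^2\log(k/\delta))$ comparisons, and they ask how the cost depends on $d$. The best published bounds we know of are $O(nd\log(dk/\delta))$ and $O(ndk\log(k/\delta))$ expected comparisons, due to Groz, Mallmann-Trenn, Mathieu and Verdugo [8]. The first version of that paper proves an $\Omega(nd\log k)$ lower bound for constant noise, and conjectures that it is attained in every dimension. These results give neither the leading constant nor the dependence on the noise.

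**Contributions.** Let $Q$ be the optimal expected number of comparisons, and let

$$D=(1-2p)\ln\frac{1-p}{p},\qquad I=\ln 2+p\ln p+(1-p)\ln(1-p).$$

Assume $k\le n/\ln^3(dn)$, $n\to\infty$ and $\delta\to0$. We prove the following, with algorithms that are not told $k$.

- **Every dimension.** For every fixed $\eta>0$, uniformly in $d\ge2$ and in $p$ bounded away from $1/2$,
$$Q=(1\pm\eta)\,\frac{nd\ln(k/\delta)}{D}+\Theta_\eta\big(nd\ln(2+k/d)\big).$$
- **High dimension or high confidence.** For fixed $p>0$, if $d\ge k^{1-o(1)}$ or $\delta\le k^{-\omega(1)}$, then $Q\sim nd\ln(k/\delta)/D$. For $p=1/3$ this is $3nd\log_2(k/\delta)$.
- **The plane.** For fixed $p>0$ and $d=2$, we have $Q\sim n\big(\ln k/I+2\ln(k/\delta)/D\big)$.
- **No noise.** For $p=0$, we have $Q=\Theta(nd\ln(2+k/d))$. Thus $O(nd)$ comparisons suffice when $d\ge k$.

In this range of $k$, the conjecture of [8] follows. For fixed $d\ge3$ we do not determine the coefficient of $n\ln k/I$, but we place it between $1$ and $d-1$.

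To reach the exact constant, we can afford only one reliable dominance test per item. A dominating item must therefore be found at a much lower cost, at which some coordinates are bound to be misjudged. The main new ingredient is a procedure that does this.

**Organization.** Section 2 fixes the model and the basic procedures. Section 3 shows how to find a dominating item. Section 4 gives the skyline algorithm, and Section 5 refines it in fixed dimension. Section 6 proves the lower bounds, and Section 7 discusses related work.

## 2. TECHNICAL PRELIMINARIES

### 2.1 Model and notation

The input is a set $S$ of $n$ items with total preorders $\le_1,\dots,\le_d$, where $d\ge2$. Ties are allowed, but no two items tie in all dimensions. We write $v\preceq w$ if $v\le_i w$ for all $i$. If also $v\ne w$, then $w$ *dominates* $v$.

**DEFINITION 1.** *The skyline $\mathrm{Sky}(S)$ consists of the items of $S$ that no item of $S$ dominates.*

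If $\mathrm{Sky}(S)\subseteq R\subseteq S$, then $\mathrm{Sky}(R)=\mathrm{Sky}(S)$.

**Noise.** A comparison asks whether $v\le_i w$. Each answer is flipped independently with a known probability $p\in[0,p_0]$, where $p_0<1/2$ is a constant. Hidden constants depend only on $p_0$ and on any subscripts shown. We set $1/D=0$ when $p=0$, so that $1/D=O(1)$ throughout.

**Complexity measure.** We count only comparisons. Consider the randomized algorithms that return the skyline of every input with probability at least $1-\delta$. Then $Q=Q(n,d,k,\delta,p)$ is the infimum, over these algorithms, of the largest expected cost on an input with at most $k$ skyline items. We assume $\delta\le1/3$.

### 2.2 Noiseless dominance tests

Call a set $C$ *sorted* if we hold, for each dimension, a list of $C$ in nondecreasing order. The *rank* of $v$ in a list for dimension $i$ is the number of its entries $c$ with $c<_iv$.

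Without noise, we can test $v$ against a sorted set of $s$ items as follows. For $i=1,\dots,d$, find the rank $x_i$ of $v$ among the remaining items by unbounded search [1], and discard the $x_i$ lowest. Since $\sum x_i\le s$, the cost is $O(\sum\ln(2+x_i))=O(d\ln(2+s/d))$. Section 3 makes this test robust.

### 2.3 Basic procedures with noise

**LEMMA 1** ([6, Theorem 1.4]). *Let $0<p,\varepsilon<1/2$. A rank with $t$ possible values can be found with error probability $\varepsilon$ using at most*
$$\big(\ln t+O(\sqrt{\ln t\,\ln(1/\varepsilon)})+O(\ln(1/\varepsilon))\big)/I$$
*comparisons.*

Outside Section 5 we need only the weaker bound $O(\ln(t/\varepsilon))$ of [7], which also holds for $p=0$. The next four lemmas are variants of sequential testing [14]. They are proved in the Appendix.

**LEMMA 2.** *A comparison can be decided so that a wrong "yes" has probability at most $\alpha$ and a wrong "no" at most $\beta$. The expected cost is $O(1+\ln(1/\alpha)/D)$ if the truth is "yes", and $O(1+\ln(1/\beta)/D)$ otherwise.*

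A *claim* of size $b$ is a conjunction of $b$ comparisons or negated comparisons. For instance, $v\preceq w$ has size $d$.

**LEMMA 3.** *For $\lambda>0$ and $0<\kappa\le1/2$, there is a procedure $\mathrm{Confirm}(\text{claim},\lambda,\kappa)$ with the following properties on claims of size $b$.*

1. *A false claim is accepted with probability at most $e^{-\lambda}$, and its expected cost is $O(b/\kappa)$.*
2. *A true claim is rejected with probability at most $\kappa$, and its expected cost is at most $b\lambda/D+O(b)$.*

We call $\lambda$ the *level* of the call.

**LEMMA 4.** *Let $j^*$ be the rank of $v$ in a list of $t$ items. Given $\varepsilon\le1/2$ and numbers $a_j\ge j+2$ for $0\le j\le t$, a procedure Locate returns each $j\neq j^*$ with probability at most $\varepsilon a_j^{-6}$. In particular it errs with probability at most $\varepsilon$. Its expected cost is $O(\ln a_{j^*}+\ln(1/\varepsilon)/D)$.*

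**LEMMA 5.** *For $R\subseteq S$ and $\varepsilon\le1/2$, there is a procedure that uses $O(|R|d(\ln(dn)+\ln(1/\varepsilon)/D))$ comparisons and either returns a set or gives up. It returns $\mathrm{Sky}(R)$ with probability at least $0.9-\varepsilon$, and a wrong set with probability at most $\varepsilon$.*

## 3. FINDING A DOMINATING ITEM

Let $C$ be a sorted set of at most $s$ items, and put
$$L=1+\ln s,\qquad g(s)=\ln(2+s/d)+(\ln L)/D.$$

**PROPOSITION 1.** *There is a procedure $\mathrm{Propose}(v,C)$ that always uses $O(d\,g(s))$ comparisons and returns a member of $C$ or nothing. If some $c\in C$ satisfies $v\preceq c$, it returns such an item with probability at least $0.99$.*

Noise thus adds only $O(\ln\ln s)$ comparisons per dimension. We must avoid both discarding the correct item and keeping incorrect ones.

### 3.1 Keeping the correct item

A correct item may be near the bottom of many lists, and so be exposed to many errors. We give each item a weight that grows with its exposure, and we require more evidence to discard heavier items.

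**Algorithm 1:** $\mathrm{Sweep}(v,C,\varepsilon)$

1. Set $w_c\leftarrow1$ for all $c\in C$.
2. For $i=1,\dots,d$:
   - Let $c_1,\dots,c_t$ be the remaining items in the order of list $i$.
   - Run Locate on $v$ with $a_j=2+w_{c_1}+\dots+w_{c_j}$ and parameter $\varepsilon$.
   - If it returns $j$, discard $c_1,\dots,c_j$, and add $r^{-2}$ to $w_{c_r}$ for each $r>j$.
3. Return the remaining items.

Given the past, step $i$ errs with probability at most $\varepsilon$. If a returned item $c$ satisfies $c<_iv$, then step $i$ erred.

**LEMMA 6.** *For $\varepsilon\le 1/2$, Sweep has expected cost $O(d\ln(2+s/d)+d\ln(1/\varepsilon)/D)$. Each fixed $c\succeq v$ is discarded with probability at most $\varepsilon$.*

PROOF. Let $X_i$ be the weight discarded in step $i$. Each step adds less than $2$ to the total weight, so $\sum X_i\le s+2d$. With conditional probability at least $1/2$ the step is correct, and then $2+X_i=a_{j^*}$. Hence $\mathbb E\ln a_{j^*}\le2\,\mathbb E\ln(2+X_i)$. By concavity, $\sum_i\ln(2+X_i)\le d\ln(4+s/d)$. The cost bound follows from Lemma 4.

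Suppose $c\succeq v$ has position $r$ and weight $w$ in some step. Then $j^*<r$ and $a_r\ge\max(r,w+1)$. So $c$ is discarded in this step with conditional probability at most
$$\sum_{j\ge r}\varepsilon a_j^{-6}\le\varepsilon a_r^{-4}\le\frac{\varepsilon r^{-2}}{(w+1)^2}\le\varepsilon\Big(\frac1w-\frac1{w+r^{-2}}\Big).$$
Along any execution these bounds telescope to at most $\varepsilon$. □

### 3.2 Removing the incorrect items

The next lemma tells us which dimensions of a surviving item to recheck first.

**LEMMA 7.** *Let $A$ be a sorted set of at most $s$ items. Without comparisons, we can compute positive weights $u_c$ such that $\sum_{c\in A}u_c\le L$ and*
$$\sum_{i=1}^d\frac1{U(c,i)}\le dL\quad\text{for all }c\in A,$$
*where $U(c,i)$ is the total weight of $c$ and its predecessors in list $i$.*

PROOF. Among $t$ items, the reciprocals of the positions in one list sum to at most $L$. So some item $c$ has positions $r_1,\dots,r_d$ with $\sum_i1/r_i\le dL/t$. Set $u_c=1/t$, remove $c$, and repeat. Every item removed later has weight at least $1/t$, so $U(c,i)\ge r_i/t$. The weights form a harmonic sum, which is at most $L$. □

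**Algorithm 2:** $\mathrm{Propose}(v,C)$

1. With $\varepsilon=1/(1000L^4)$, set $A\leftarrow\mathrm{Sweep}(v,C,\varepsilon)$ and then $A'\leftarrow\mathrm{Sweep}(v,A,\varepsilon)$.
2. Compute the weights of Lemma 7 for $A$.
3. While $A'\ne\emptyset$:
   - Pick $c\in A'$. *Check* whether $v\le_ic$ for each $i$, in increasing order of $U(c,i)$, until a check fails.
   - If none fails, return $c$.
   - If the check for $i$ fails, find the rank of $v$ in list $i$ of $A'$, and discard $c$ and all items below $v$ in that list.

Line 3 may make $\lfloor d/L\rfloor$ checks in all. If it needs one more, it returns the current item $c$.

PROOF OF PROPOSITION 1. Suppose some $c^*\in C$ satisfies $c^*\succeq v$. Assume first that line 3 uses exact comparisons. By Lemma 6, $c^*\in A'$ except with probability $2\varepsilon$.

An item that is below $v$ in at least $L$ dimensions survives the first sweep with probability at most $\varepsilon^L\le\varepsilon/s$. So, except with probability $\varepsilon$, the set $A$ contains no such item. Fix such an $A$, and let $y_i$ be the total weight of $\{c\in A:c<_iv\}$. Then $\sum_iy_i\le L^2$.

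Consider line 3 without its limit, and let $Z$ count the checks made on items $c\not\succeq v$. Suppose the checks on $c$ end at dimension $i$. Every dimension $i'$ checked on $c$ has $1/U(c,i')\ge1/U(c,i)$. By Lemma 7 there are at most $dL\,U(c,i)$ of them. Moreover $U(c,i)\le y_i$, since $c<_iv$.

Step $i$ of the second sweep must have erred. Also, each dimension causes at most one failed check, because all items below $v$ in that dimension are then discarded. Therefore
$$\mathbb E[Z\mid A]\le dL\sum_i\varepsilon y_i\le\varepsilon dL^3.$$
By Markov's inequality, $Z\le d/L$ except with probability $1/1000$. In that case the limit cannot interrupt the checks on an incorrect item. Since line 3 never discards $c^*$, it returns a correct item.

We now implement line 3 with noise. For the checks, use Lemma 2 with $\alpha=1/(1000s)$ and $\beta=1/(1000d)$. For the ranks, use Lemma 1 with error $1/(1000s)$. The exact execution has at most $d/L$ successful checks and at most $\min(s,d/L)$ failed ones. The noisy execution therefore departs from it with probability at most $3/1000$. Its expected cost up to the first departure is
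$$O\big((d/L)\,L+\min(s,d/L)\,(L+\ln d)\big)=O(d),$$
because either $\ln d\le2L$ or $s\le\sqrt d$.

Finally, abort the whole procedure after a large enough multiple of $d\,g(s)$ comparisons. By Lemma 6 and Markov's inequality, this adds at most $1/1000$ to the failure probability, which stays below $0.01$. □

Because of this last cutoff, the cost bound holds even if the lists are wrong. Reversing all orders gives a procedure $\mathrm{Propose}^{\downarrow}$, which looks for $c\preceq v$.

## 4. COMPUTING THE SKYLINE

Fix $0<\eta\le0.1$, let $n$ be large in terms of $\eta$, and put $\Lambda=\ln(dn)$. We maintain a pool $R\subseteq S$. For each item $v\notin R$ we keep a recorded claim $v\preceq c$, with $c\ne v$.

### 4.1 Shrinking the pool

The following procedure adapts the scheme of Das Sarma et al. [5]: sample some items, move them up to the skyline, and delete what they dominate.

**Algorithm 3:** $\mathrm{Prune}(R,s,\lambda)$

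1. Draw $q_1,\dots,q_s$ independently and uniformly from $R$. Set $c_t\leftarrow q_t$, and sort $C=\{c_1,\dots,c_s\}$ by insertion.
2. For each $v\in R$, in uniformly random order:
   - Set $c\leftarrow\mathrm{Propose}^{\downarrow}(v,C\setminus\{v\})$.
   - If $\mathrm{Confirm}(c\preceq v,\,2\ln n,\,0.01)$ accepts, find in each list $i$ the prefix of items $\le_iv$. Set $c_t\leftarrow v$ for every $t$ with $c_t\preceq v$, and update $C$ and its lists.
3. For each $v\in R$:
   - Set $c\leftarrow\mathrm{Propose}(v,C\setminus\{v\})$.
   - If $\mathrm{Confirm}(v\preceq c,\lambda,\eta^2)$ accepts, record this claim and remove $v$ from $R$.

Confirm is skipped when nothing is proposed. The searches in lines 1 and 2 use Lemma 1 with error $(dn)^{-2}$. Not counting the calls to Propose, these two lines have a budget of
$$O(|R|d+sd\Lambda^2)$$
comparisons, with a large enough constant. Prune stops if they exhaust it.

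**LEMMA 8.** *If $40|\mathrm{Sky}(R)|\le s\le|R|/8$, then Prune leaves at most $\frac{11}{12}|R|$ items in expectation. This needs only success probability $0.95$ in Proposition 1.*

PROOF. Consider an ideal execution of lines 1 and 2, with no budget, in which searches are correct and false claims are rejected. Apart from the budget, the real execution departs from it with probability $O(1/n)\le0.01$. In the ideal execution, whenever the scanned item $v$ dominates $c_t$, it replaces $c_t$ with conditional probability at least $0.9$.

*The budget.* Fix $t$, and let $U$ be the set of unscanned items that dominate $c_t$. This set never grows. Given that the next item lies in $U$, it is uniform in $U$. A linear extension of $\preceq$ shows that at least half of the items of $U$ have at most $|U|/2$ dominators in $U$. So such a step halves $|U|$ with probability at least $0.45$, and the expected number of such steps is $O(\ln n)$.

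True claims and searches in line 2 occur only at such steps, for some $t$, and cost $O(d\Lambda)$ per step. Each false claim costs $O(d)$ in expectation. By Markov's inequality, the budget is exhausted with probability at most $0.01$.

*Reaching the skyline.* Consider the first step that scans an item $v\in\mathrm{Sky}(R)$ with $v\succeq c_t$. Such a step exists, because a skyline item above the final value of $c_t$ is above all its earlier values. After this step, $c_t=v$ with probability at least $0.9$, and then $c_t$ never changes again. By Markov's inequality, with probability at least $0.8$, at least half of the final $c_t$ lie in $\mathrm{Sky}(R)$.

*Coverage.* Say that a set $F$ *covers* $v$ if $v\preceq c$ for some $c\in F$. If $F$ covers less than a quarter of $R$, then by Hoeffding's inequality it covers half of the $q_t$ with probability at most $e^{-s/8}$. A union bound over all $F\subseteq\mathrm{Sky}(R)$ gives $2^{s/40}e^{-s/8}<0.02$.

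Since $q_t\preceq c_t$, with probability at least $3/4$ line 3 starts with a correctly sorted $C$ that covers a quarter of $R$. At least $|R|/4-s\ge|R|/8$ covered items then lie outside $C$, and each is removed with probability at least $0.9$. Finally, $\frac34\cdot\frac18\cdot0.9>\frac1{12}$. □

### 4.2 Guessing the size of the skyline

The usual way to guess $k$ is by repeated squaring [2, 9], which would lose a constant factor. We instead let the target cost grow by a factor $1+\eta$ per stage, and we keep the evidence gathered in earlier stages. For a large constant $B=B(\eta)$, let
$$\Phi(x)=\frac{\ln(x/\delta)}D+B\ln(2+x/d)\qquad(x\ge1).$$
For $j\ge1$, let $\Phi_j=(1+\eta)^j\Phi(1)$, and define the real number $K_j$ by $\Phi(K_j)=\Phi_j$. Put
$$\delta_j=\delta\,8^{-j},\qquad \ell_j=\ln(2jK_j/\delta_j),\qquad s_j=40\lceil\min(K_j,n/\Lambda^3)\rceil.$$

**Algorithm 4:** $\mathrm{Skyline}(S,\delta)$

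Set $R\leftarrow S$. For stages $j=1,2,\dots$:

1. Run Confirm on each recorded claim, with level $\ell_j-\ell_{j-1}$ and $\kappa=\eta^2$. Drop each rejected claim, and return its item to $R$.
2. For $r=1,2,\dots$, as long as $n/\Lambda^2<|R|\le10n(11/12)^{r-1}$, run $\mathrm{Prune}(R,s_j,\ell_j+r)$.
3. If $|R|\le n/\Lambda^2$, apply Lemma 5 to $R$ with $\varepsilon=\delta_j$. If it returns a set of at most $K_j$ items, output this set and halt.

To ensure termination for large $k$, we run the full sorting algorithm of [9, Theorem 3] in the background, with error $\delta/2$. That algorithm computes the skyline with $O(nd\ln(dn/\delta))$ comparisons. It gets one comparison after every $\lceil1/\eta\rceil$ of ours, and we return the first answer obtained.

**THEOREM 1.** *Let $\eta>0$ and let $n$ be large enough in terms of $\eta$. There is an algorithm that, without knowing $k=|\mathrm{Sky}(S)|$, returns $\mathrm{Sky}(S)$ with probability at least $1-\delta$. If $k\le n/\ln^3(dn)$, its expected cost is at most*
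$$(1+\eta)\frac{nd\ln(k/\delta)}D+O_\eta\big(nd\ln(2+k/d)\big).$$

PROOF. It suffices to obtain the factor $1+O(\eta)$ and rescale $\eta$. The background sort multiplies the cost by at most $1+\eta$, so we analyze Algorithm 4 alone.

*Correctness.* Fix a set $F_j$ of $\min(k,\lfloor K_j\rfloor+1)$ skyline items. Let $E_j$ be the event that stage $j$ is executed and some item of $F_j$ is outside $R$ after line 2.

The recorded claim of such an item is false. If it was created in round $r$ of a stage $j'\le j$, it has passed calls to Confirm whose levels sum to $\ell_j+r$. By Lemma 3,
$$\Pr(E_j)\le2K_j\cdot j\sum_{r\ge1}e^{-\ell_j-r}\le\delta_j.$$
Outside $E_j$, either $R\supseteq\mathrm{Sky}(S)$, or $\mathrm{Sky}(R)\supseteq F_j$ has more than $K_j$ items. In both cases, a wrong output requires a wrong set from Lemma 5. Including the background sort, the error probability is at most $2\sum_j\delta_j+\delta/2<\delta$.

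*Number of stages.* Let $J$ be the last stage, and let $j_0$ be the least $j\ge1$ with $K_j\ge k$. Then $\Phi_{j_0}\le(1+\eta)\Phi(k)$.

For $j\ge j_0$ we have $40k\le s_j\le80n/\Lambda^3$. Hence Lemma 8 applies in line 2 as long as $R\supseteq\mathrm{Sky}(S)$. Consider $(12/11)^r|R|$ after $r$ rounds, stopped when the loop ends or a skyline item is missing. This is a nonnegative supermartingale that starts at no more than $n$. It exceeds $10n$ with probability at most $0.1$.

So, given that stage $j$ starts, the probability that it does not halt and $E_j$ does not occur is at most $0.1+0.1+\delta_j\le1/4$. Thus $\Pr(J>j)\le\Pr(J\ge j)/4+8^{-j}$, and induction gives $\Pr(J\ge j_0+t)\le2^{-t}$. It follows that
$$\mathbb E\,\Phi_J\le(1+O(\eta))\Phi(k),\qquad \mathbb E\sum_{j\le J}\Phi_j=O(\Phi(k)/\eta).\tag{1}$$

*Verifications.* A *verification* is a call to Confirm in line 1 of Algorithm 4 or line 3 of Algorithm 3. Its *nominal level* is $\ell_j-\ell_{j-1}$ in the first case and $\ell_j$ in the second.

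The pool sizes $m_r$ in the rounds of a stage satisfy $\sum_r r\,m_r=O(n)$. In particular, a stage has $O(n)$ verifications. By Lemma 3, their expected cost is at most $d/D$ times the expected sum of the nominal levels on true claims, plus $O(nd/\eta^2)$ per stage.

Follow one true claim from the moment it is proposed. Its nominal levels sum to $\ell_j$, where $j$ is the stage of its last verification. At most $n$ claims are still recorded at the end, and they contribute at most $n\ell_J$. Every other true claim ends in a rejection. Given that stage $j$ starts, it rejects $O(\eta^2n)$ true claims in expectation, and these contribute $O(\eta^2n\ell_j)$.

*Other costs.* A stage has $O(\ln\Lambda)$ rounds, so the budgets of Prune sum to $O(nd)$. Line 3 of Algorithm 4 costs $O(nd(1+\eta^2\ell_j/D))$, since $\Lambda\ge1/\eta$. Let $P_j$ be the cost of the calls to Propose, in both directions, in stage $j$. The expected total cost is at most
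$$\frac{nd}{D}\,\mathbb E\,\ell_J+\mathbb E\sum_{j\le J}\Big(P_j+O(nd)\big(\eta^{-2}+\eta^2\ell_j/D\big)\Big).$$

We have $\ell_j=\ln(K_j/\delta)+O(j)$ and $\Phi_j\ge B(1+\eta)^j/2$. So for large $B$, every term of size $O_\eta(j)$ is at most $\eta^2\Phi_j$. By (1), the expected cost is at most
$$\frac{nd}D\,\mathbb E\ln(K_J/\delta)+O(\eta)\,nd\,\Phi(k)+\mathbb E\sum_{j\le J}P_j.\tag{2}$$

Finally, $P_j=O(nd\,g(s_j))$ and $s_j\le80K_j$. Since $\ln(1+\ln(80x))\le\eta^2\ln x+O_\eta(1)$, a large $B$ gives $g(s_j)=O(\eta^2\Phi_j)$. By (1), expression (2) is at most $(1+O(\eta))\,nd\,\Phi(k)$. □

## 5. SKYLINES IN FIXED DIMENSION

In this section $d$ and $p>0$ are fixed, and hidden constants may depend on them. Each item is now searched for only once in each of $d-1$ dimensions, and all calls to Propose reuse the result.

**THEOREM 2.** *For fixed $d$ and $p>0$, the bound of Theorem 1 can be replaced by*
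$$(1+\eta)\,n\Big(\frac{(d-1)\ln k}I+\frac{d\ln(k/\delta)}D\Big)+O_\eta(n).$$

PROOF. Run the same algorithm with
$$\Phi(x)=\frac{\ln(x/\delta)}D+\frac{(d-1)\ln x}{dI}+B,$$
and with the following changes.

*Slabs.* Draw $N$ items independently and uniformly from $S$, where $N$ is a power of two in $[n/(2\Lambda),n/\Lambda]$. Sort them in each dimension $i<d$, with total error $1/n$, at cost $O(n)$.

Let $t_0=0$ and $t_j=\lceil\log_2(s_j/\eta^4)\rceil$. In stage $j$, the sample items whose positions are multiples of $N/2^{t_j}$ below $N$ cut dimension $i$ into $2^{t_j}$ *slabs* $(a,b]$. The two extreme slabs are unbounded.

The interior $(a,b)$ of a slab contains at most $N/2^{t_j}$ samples, and $N/2^{t_j}=\Omega(\eta^4\Lambda^2)$. Apply the Chernoff bound to each of the $O(n^2)$ intervals of $S$ and each of the $O(\ln n)$ possible values of $t_j$. Except with probability $1/n$, every slab interior of every stage $j$ contains at most $2n/2^{t_j}\le2\eta^4n/s_j$ items.

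*Labels.* In each dimension $i<d$, every item carries a *label*, which is its presumed slab. At the start of stage $j$ we refine each label by Lemma 1, with $2^{t_j-t_{j-1}}$ possible values and error $\eta^62^{-j}$. The main terms telescope, so the total cost is at most
$$(1+\eta)(d-1)\,n\,\frac{\ln K_J}I+\sum_{j\le J}O_\eta(nj).\tag{3}$$
For the analysis, generate the labels of all stages in advance. By Markov's inequality, except with probability $O(\eta^2)$, at most $\eta^4n$ items are ever mislabeled. Call the sample and labels *good* if this bound and the bound on slab interiors both hold.

*A shortcut for Propose.* When an item enters $C$, we also find which samples are below it and which tie with it, in each dimension $i<d$. This at most triples the number of searches in Prune.

On a call $\mathrm{Propose}(v,C)$, first compare $v$ in both directions with the endpoints of its labels $(a,b]$. Majority votes do this with total error $\eta^2$ at cost $O_\eta(1)$. Suppose the results show that, in each dimension $i<d$, either $v$ ties with $b$, or $v$ lies in $(a,b)$ and no member of $C$ does. We then know how $v$ compares with every member of $C$ in these dimensions. Among the members that are at least $v$ in all of them, return the highest in dimension $d$, if there is one. If the results show anything else, *fall back* on Algorithm 2. The shortcut for $\mathrm{Propose}^{\downarrow}$ is symmetric.

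Condition on a correctly sorted sample and on arbitrary labels. The new procedure succeeds with probability at least $0.99-\eta^2\ge0.95$. Hence Lemma 8 and bounds (1) and (2) remain valid. The correctness argument of Theorem 1 does not depend on Propose at all.

*Cost of fallbacks.* A fallback in stage $j$ costs $O(g(s_j))=O(\Phi_j)$. It requires a wrong vote, a wrong label, or an item sharing a slab interior with a member of $C$.

In the good case, at most $2d\eta^4n$ items are of the last kind at any time. When $h$ items remain in the random scan, the next one is of that kind with probability at most $\min(1,2d\eta^4n/h)\le\eta^2\sqrt{2dn/h}$. Also, $\min(m,\eta^4n)\le\eta^2\sqrt{mn}$. So a round on $m$ items has $O(\eta^2\sqrt{mn})$ fallbacks in expectation, and a stage has $O(\eta^2n)$.

Given that stage $j$ starts, the expectation of $P_j$ is therefore $O(\eta^2n\Phi_j)+O_\eta(n)$, which is $O(\eta^2n\Phi_j)$ for large $B$. By (1), $\mathbb E\sum P_j=O(\eta n\Phi(k))$.

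The remaining cases with a correctly sorted sample have probability $O(\eta^2)$. In them, $\mathbb E\sum P_j=O(n\Phi(k)/\eta)$ by (1). A wrongly sorted sample has probability at most $1/n$, and the background sort then bounds the cost by $O(n\ln(n/\delta)/\eta)$. Both cases contribute $O(\eta n\Phi(k))$.

Adding (2) and (3), and using (1), gives $(1+O(\eta))\,nd\,\Phi(k)$. □

## 6. LOWER BOUNDS

Assume $n\ge2k$ and $\delta\le1/8$. Fix an algorithm with error at most $\delta$ and with finite expected cost on inputs with at most $k$ skyline items.

We use the following *coupling bound*. Run the algorithm on two inputs with different skylines, using the same random bits and the same noise. The two executions agree until they ask a comparison whose true answer differs. They halt without asking one with probability at most $2\delta$, since their common output is then wrong for one of the inputs.

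### 6.1 The exact constants

**PROPOSITION 2.** *We have $Q\ge(1-2\delta)d(n-k)$. If $p>0$, then for every $\beta\in(0,1)$,*
$$Q\ge d(n-k)\frac{(1-\delta)\ln\frac k{2\delta}-\ln2}D+\max\Big\{0,\ \frac{(1-2\delta)(n-k)\ln\frac k2-n\ln\frac1\beta}{I-\ln(1-\beta)}\Big\}.$$

PROOF. *The inputs.* Take $k_0=\lceil k/2\rceil$ clusters, each with one *leader*, and $N=n-k_0$ *followers* numbered $1,\dots,N$. An input is given by an assignment $a$ of followers to clusters and by a *pattern* $z$. A pattern is a set of pairs $(v,i)$ with distinct followers $v$, and we say that $v$ is *raised* in dimension $i$.

Leaders have offset $N+1$ in every dimension. Follower $v$ has offset $v$, except that its offset is $2N+2-v$ in a dimension where it is raised. An item of cluster $c$ has as coordinates its offset minus $3nc$ in dimension $1$, and its offset plus $3nc$ in the other dimensions.

Items of different clusters are incomparable. Two followers of one cluster that are raised in the same dimension appear there in reverse order. It follows that the skyline consists of the leaders and the raised followers.

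Let $h=k-k_0+1\ge k/2$. Choose $a$ uniformly, and choose $z$ independently and uniformly among the patterns of size $h-1$. The skyline then has $k$ items. Call a comparison *internal* if its two items share a cluster, and *external* otherwise.

*Internal comparisons.* Fix $a$. For an unraised follower $v$, let $N_{v,i}$ count the internal comparisons in dimension $i$ in which $v$ is the lower item. Only these can change their true answer when $z$ is replaced by $z'=z\cup\{(v,i)\}$. By the coupling bound,
$$\Pr\nolimits_z(N_{v,i}=0)\le2\delta.\tag{4}$$
Summing over the $d(n-k)$ pairs $(v,i)$ proves the first assertion.

Let $G_z$ be the event that the output is the skyline for $z$. Each comparison whose true answer changes contributes $D$ to the Kullback–Leibler divergence between the executions on $z$ and $z'$. The chain rule and data processing give
$$D\;\mathbb E_zN_{v,i}\ge(1-\delta)\ln\frac1{\Pr_{z'}(G_z)}-\ln2.$$

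Choose $(v,i)$ uniformly. Then $z'$ is a uniform pattern of size $h$, and $z$ results from deleting a uniform member of $z'$. For fixed $z'$, the $h$ possible events $G_z$ are disjoint, and all of them are errors. So $\Pr_{z'}(G_z)$ is at most $\delta/h$ on average. By Jensen's inequality, the expected number of internal comparisons is at least the first term of the bound.

*External comparisons.* Fix $z$, and let $X$ count the external comparisons. Let $\Pi$ record the random bits, the answers, and a flag for each comparison that says whether it is internal. We bound the mutual information $\mathrm{MI}(a;\Pi)$ in two ways.

Internal comparisons define a graph on the items. Consider a component with no leader. Its highest item $v$ in dimension $1$ is either raised or has $N_{v,1}=0$. By (4), the expected number of such components is at most $h-1+2\delta(n-k)$. Given $\Pi$, the clusters of these components determine $a$. Since $a$ has entropy $N\ln k_0$,
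$$\mathrm{MI}(a;\Pi)\ge(1-2\delta)(n-k)\ln k_0.$$

For the upper bound, apply the chain rule, revealing each flag before the answer. The answer to an internal comparison says nothing more about $a$, because the offsets are fixed. An external answer gives at most the channel capacity $I$.

The flag is already known when the two items are connected. Otherwise, its conditional entropy is at most its cross-entropy against a coin of bias $\beta$. This charges $\ln(1/\beta)$ to a comparison that merges two components, and $-\ln(1-\beta)$ to an external one. There are at most $n$ merges, so
$$\mathrm{MI}(a;\Pi)\le(I-\ln(1-\beta))\,\mathbb EX+n\ln(1/\beta).$$
Hence $\mathbb EX$ is at least the second term of the bound. □

### 6.2 The search term

**PROPOSITION 3.** *For every $p\in[0,p_0]$, we have $Q=\Omega(nd\ln(2+k/d))$.*

PROOF. Let $m=\lfloor d/2\rfloor$ and $q=\lfloor k/m\rfloor$. If $q<16$, the first assertion of Proposition 2 suffices. Otherwise, group the dimensions into $m$ pairs, which we call *planes*.

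For each plane $j$ and each $a\in\{1,\dots,q\}$, create a leader with coordinates $(2a+\frac12,-2a+\frac12)$ in plane $j$ and $3q$ elsewhere. The other items are followers. Follower $v$ has values $x_1,\dots,x_m\in\{1,\dots,2q\}$ and coordinates $(x_j+\frac v{4n},-x_j+\frac v{4n})$ in plane $j$. It has coordinate $0$ in any unpaired dimension. A follower is dominated by a leader exactly when one of its values is even. It can be dominated by another follower only if all their values agree.

Independently for each follower, choose a uniform $(a_1,\dots,a_m)\in\{1,\dots,q\}^m$ and a uniform plane $j$. Set $x_j=2a_j$, and $x_{j'}=2a_{j'}-1$ for $j'\ne j$. The skyline has at most $mq\le k$ items.

Fix a follower $v$ and the values of all other followers. Let $S_j$ be the input in which $v$ chose plane $j$. Let $S_0$ be the input with the same $a_1,\dots,a_m$ but with all values of $v$ odd. Then $v$ is in the skyline of $S_0$ and not in that of $S_j$.

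A comparison *hits* plane $j$ if its true answer differs between $S_0$ and $S_j$. Run the algorithm on $S_0$. Let $\tau_j$ count the comparisons involving $v$ up to the first hit of plane $j$, with $\tau_j=0$ if there is none. The coupled execution on $S_j$ makes at least $\tau_j$ comparisons involving $v$.

By the coupling bound, plane $j$ is hit with probability at least $3/4$. Let $t=\lfloor\frac12\log_2q\rfloor$, and fix all randomness other than $a_j$, including the noise. The first $t$ comparisons involving $v$ in plane $j$ follow a binary decision tree with fewer than $2^t$ nodes. Each node is a threshold test on $x_j$, so it is a hit for at most one value of $a_j$. These comparisons therefore contain a hit with probability at most $2^t/q\le1/4$.

Let $Y$ count the planes that are hit, but not within their first $t$ such comparisons. Then $\mathbb EY\ge m/2$. The $y$-th of these planes to be hit has $\tau_j\ge yt$. Therefore
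$$\frac1m\sum_j\mathbb E\tau_j\ge\frac{t\,\mathbb E[Y^2]}{2m}\ge\frac{tm}8.$$
There are at least $n-k$ followers, and a comparison involves at most two of them. Hence $Q\ge(n-k)tm/16$. Finally, $q\ge\max(16,k/d)$ gives $t=\Omega(\ln(2+k/d))$. □

### 6.3 Matching the bounds

**THEOREM 3.** *Let $k\le n/\ln^3(dn)$, and put $V=nd\ln(k/\delta)/D$ and $W=nd\ln(2+k/d)$.*

1. *For every $\eta\in(0,1)$, if $n$ and $1/\delta$ are large enough in terms of $\eta$, then for all $d\ge2$ and $p\in[0,p_0]$,*
$$(1-\eta)V+\Omega_\eta(W)\le Q\le(1+\eta)V+O_\eta(W).$$
2. *For $d=2$ and fixed $p>0$, as $n\to\infty$ and $\delta\to0$,*
$$Q=(1+o(1))\,n\Big(\frac{\ln k}I+\frac{2\ln(k/\delta)}D\Big).$$

PROOF. (1) The upper bound is Theorem 1. Propositions 2 and 3 give $Q\ge(1-\eta/2)V$ and $Q=\Omega(W)$. Average these two bounds with weights $1-\eta/2$ and $\eta/2$.

(2) Use Theorem 2, and Proposition 2 with $\beta=1/\ln(1/\delta)$. The terms $O_\eta(n)$ and $n\ln(1/\beta)$ are $o(n\ln(1/\delta))$. □

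Part 1 gives $Q\sim V$ whenever $W=o(V)$, and $Q=\Theta(W)$ when $p=0$. These are the other two statements of the Introduction.

## 7. RELATED WORK

**Skylines with noisy comparisons.** The problem comes from [9], and the closest work is [8]. That paper already discretizes coordinates by sampling, uses tests with unequal error probabilities, and separates finding an undominated item from moving it up to the skyline. Its $O(nd\log(dk/\delta))$ algorithm locates every coordinate with error polynomially small in $dk/\delta$. Proposition 1 allows us to avoid that expense.

**Noiseless skylines.** Kirkpatrick and Seidel [13] gave output-sensitive algorithms and an $\Omega(n\log k)$ lower bound. Chan and Lee [3] obtained the optimal leading term $n\log_2k$ in dimensions two and three. We know of no earlier tight bound for growing $d$. The outline of Algorithm 3 is that of the streaming algorithm of Das Sarma et al. [5]; see also Chan and Rahul [4].

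**Exact constants with noise.** Feige et al. [7] established the orders of growth for searching, sorting and selection. Kenyon and King [12] studied the noisy evaluation of DNF formulas, of which dominance tests are an instance. Leading constants are known for searching [6, 11], sorting [11], OR and MAX [16], and threshold functions [10, 15]. The division into a search cost governed by $I$ and a verification cost governed by $D$ appears in Gu and Xu's work on sorting [11]. Their ideas of searching among sampled pivots with modest confidence, and of revealing which comparisons stay within a group, are used here in Theorem 2 and Proposition 2.

## 8. CONCLUSION AND FUTURE WORK

The cost of a noisy skyline query is that of confirming one dominance relation per item with error $\delta/k$, plus a search cost of order $nd\ln(2+k/d)$ that remains without noise. This gives the leading constant in high dimension and at high confidence, and a finer analysis gives it in the plane.

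Several questions remain. For fixed $d\ge3$, our bounds on the coefficient of $n\ln k/I$ do not meet. Our upper bounds do not cover skylines with more than $n/\ln^3(dn)$ items. Finally, our algorithms are randomized and highly sequential, and we bound only their expected number of comparisons. We do not know whether the same constants can be reached deterministically or in few rounds.

## 9. REFERENCES

[1] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Inf. Process. Lett.*, 5(3):82–87, 1976.

[2] T. M. Chan. Optimal output-sensitive convex hull algorithms in two and three dimensions. *Discrete Comput. Geom.*, 16(4):361–368, 1996.

[3] T. M. Chan and P. Lee. On constant factors in comparison-based geometric algorithms and data structures. In *SoCG*, 2014.

[4] T. M. Chan and S. Rahul. Simple multi-pass streaming algorithms for skyline points and extreme points. In *STACS*, 2021.

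[5] A. Das Sarma, A. Lall, D. Nanongkai, and J. Xu. Randomized multi-pass streaming skyline algorithms. *PVLDB*, 2, 2009.

[6] D. Dereniowski, A. Łukasiewicz, and P. Uznański. Noisy searching: simple, fast and correct. arXiv:2107.05753, 2021.

[7] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5):1001–1018, 1994.

[8] B. Groz, F. Mallmann-Trenn, C. Mathieu, and V. Verdugo. Skyline computation with noisy comparisons. In *IWOCA*, 2020. First version, by the last three authors: arXiv:1710.02058, 2017.

[9] B. Groz and T. Milo. Skyline queries with noisy comparisons. In *PODS*, pages 185–198, 2015.

[10] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

[11] Y. Gu and Y. Xu. Optimal bounds for noisy sorting. In *STOC*, 2023.

[12] C. Kenyon and V. King. On boolean decision trees with faulty nodes. *Random Struct. Algorithms*, 5(3):453–464, 1994.

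[13] D. G. Kirkpatrick and R. Seidel. Output-size sensitive algorithms for finding maximal vectors. In *SoCG*, pages 89–96, 1985.

[14] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16(2):117–186, 1945.

[15] Z. Wang, N. Ghaddar, B. Zhu, and L. Wang. Noisy computing of the threshold function. arXiv:2403.07227, 2024.

[16] B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, and L. Wang. Noisy computing of the OR and MAX functions. arXiv:2309.03986, 2023.

## Appendix

Let $\theta=(1-p)/p$. When a comparison is repeated, the number of "yes" answers minus the number of "no" answers is a random walk that drifts toward the truth. It reaches distance $a$ on the correct side after $a/(1-2p)$ steps in expectation. It ever reaches distance $a$ on the wrong side with probability $\theta^{-a}$. For $p=0$, read each expression $\lceil x/\ln\theta\rceil$ below as $1$.

### Proof of Lemma 2

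Stop the walk at $\lceil\ln(1/\alpha)/\ln\theta\rceil$ and answer "yes", or at $-\lceil\ln(1/\beta)/\ln\theta\rceil$ and answer "no". The two facts above give the bounds. □

### Proof of Lemma 3

A *pass* takes the $b$ conjuncts in turn, and runs a fresh walk for each until it is one step in favor of the conjunct. Let $\mu=b/(1-2p)$. Accept after $\lceil\lambda/\ln\theta\rceil$ complete passes. Reject if, during pass number $t$, the total number of comparisons is about to exceed $t\mu/\kappa$.

If the claim is false, each pass is completed with conditional probability at most $1/\theta$. So the claim is accepted with probability at most $e^{-\lambda}$. The expected number of passes begun is $O(1)$, and the cost is at most $\mu/\kappa$ times that number.

If the claim is true, the lengths $T_1,T_2,\dots$ of uninterrupted passes are i.i.d. with mean $\mu$. The expected cost is therefore at most $\mu\lceil\lambda/\ln\theta\rceil\le b\lambda/D+O(b)$. The averages $(T_1+\dots+T_t)/t$ form a nonnegative reverse martingale. By Doob's maximal inequality, one of them exceeds $\mu/\kappa$ with probability at most $\kappa$. □

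### Proof of Lemma 4

Let the list be $c_1,\dots,c_t$ in dimension $i$. The case $t=0$ is trivial.

We first produce a guess. Put $N_h=2^{2^h}$. Stop at the first $h\ge1$ for which $N_h>t$, or for which a majority vote with error $8^{-h}$ reports $v\le_ic_{N_h}$. Then search the first $\min(t,N_h-1)$ items by Lemma 1, with error $1/4$. The guess is correct with probability at least $1-\frac17-\frac14>\frac12$.

Stopping at $h$ costs $O(2^h)$. Let $h^*$ be the first index with $N_{h^*}>j^*$. The probability of reaching $h^*+r$ is at most $8^{-r}$. So a guess has expected cost $O(2^{h^*})=O(\ln(j^*+2))$.

Given a guess $j$, run Confirm on the claim $c_j<_iv\le_ic_{j+1}$, omitting an endpoint that does not exist. Use level $\ln(4a_j^6/\varepsilon)$ and $\kappa=1/2$. Return $j$ if the claim is accepted, and otherwise start again.

Attempts are independent, and each ends the procedure with probability at least $1/4$. So there are at most four in expectation. Each returns a given wrong $j$ with probability at most $\varepsilon a_j^{-6}/4$. By Lemma 3, confirming costs $O(1)$ in expectation for a wrong guess, and $O(1+\ln(4a_{j^*}^6/\varepsilon)/D)$ for the correct one. Both bounds follow. □

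### Proof of Lemma 5

Sort $R$ by insertion in each dimension, using Locate with $a_j=j+2$. Then test adjacent items for ties by Lemma 2. Give each call error probability $\varepsilon/(2|R|d)$. With probability at least $1-\varepsilon$ no call errs, and the results then determine $\mathrm{Sky}(R)$.

The expected cost, counted up to and including the first erroneous call if there is one, is $O(|R|d(\ln(dn)+\ln(1/\varepsilon)/D))$. Give up after ten times this bound, and apply Markov's inequality. □
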